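\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Identifiability conditions in confirmatory factor analysis\\
with missing responses and dependent factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb characterized the identifiable factors and loadings of a confirmatory factor model when the data are complete, the factors are linearly independent, and the loadings satisfy a rank assumption. For generic factors, we remove the first two hypotheses and weaken the third. Identifiability of each factor, and of each loading, is equivalent to a partition condition that can be checked in polynomial time. A strict form of the condition characterizes when the design and the number of factors can be recovered as well.
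\end{abstract}

\section{Introduction}

Let $M=\Theta A^T$ be an $N$-by-$J$ matrix whose rows correspond to individuals and whose columns correspond to test items. The $K$ columns of $\Theta$ are the latent factors, and the $K$ columns of $A$ are the factor loadings. The product alone does not determine them. A confirmatory model therefore comes with a binary design matrix $Q$, whose zeros mark the loadings that must vanish, and one asks which columns of $\Theta$ and $A$ are then determined up to scale.

Chen, Li and Zhang \cite{clz} answered this question for the factors in an asymptotic model. Leeb \cite{leeb} gave a non-asymptotic answer: under rank assumptions on $\Theta$ and $A$, the factor $\Theta_k$ is identifiable exactly when $\supp(Q_k)$ lies in no other $\supp(Q_l)$, and the loading $A_k$ is identifiable exactly when $\supp(Q_k)$ contains no other $\supp(Q_l)$. Cui and Xu \cite{cuixu} recently characterized identifiability of the whole model when some pairs of factors are also required to be orthogonal. These conditions do not depend on the sample. They no longer suffice when each item is given to only some of the individuals, or when the factors are linearly dependent, as they must be if $N<K$. For dependent factors and complete data, the literature on sparse factorization offers sufficient conditions \cite{gh,zrg} and counting conditions for local uniqueness \cite{stw}.

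We give necessary and sufficient conditions that cover both situations at once. Define the cost of a set of items to be the number of individuals who answered at least one of them, minus the number of factors common to all of them. Under a rank assumption on $A$, a generic factor $\Theta_k$ is identifiable if and only if every partition of $\supp(Q_k)$ has total cost at least $N-1$. The cheapest partitions also determine which loadings are identifiable. The two theorems of \cite{leeb} are the case of complete data and $N\ge K$. With one more item of each type, strict inequality for the non-trivial partitions is exactly what is needed to recover the model when $Q$ and $K$ are unknown. Without the rank assumption, we obtain a necessary condition and a sufficient condition, which do not coincide.

Section \ref{sec-model} sets up the model. Section \ref{sec-main} contains the theorems and their proofs. Section \ref{sec-discussion} relates them to earlier work and derives the exact number of individuals that a design requires.

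\section{Definitions and model description}
\label{sec-model}

Let $N,J,K$ be positive integers, and write $[n]=\{1,\dots,n\}$. Let $\Theta\in\R^{N\times K}$, $A\in\R^{J\times K}$ and $Q\in\{0,1\}^{J\times K}$ have columns $\Theta_k$, $A_k$ and $Q_k$, and put $M=\Theta A^T$. We suppose that $Q$ has no zero row or column. The $j$th row of $A$, regarded as a vector in $\R^K$, is denoted $a_j$. As in \cite{leeb}, $x(O)$ is the restriction of a vector $x$ to the index set $O$, and $B_{[O,S]}$ is the submatrix of $B$ with rows $O$ and columns $S$. We write $\R^S$ for the vectors in $\R^K$ supported on $S$, and $\col B$ for the column space of $B$.

Item $j$ has a set of \emph{respondents} $O_j\subset[N]$, and $M_{ij}$ is observed if and only if $i\in O_j$. The data are \emph{complete} if $O_j=[N]$ for all $j$. We set
\begin{align*}
S_j=\{k:Q_k(j)=1\},\qquad I_k=\supp(Q_k),\qquad
\RR_j=\{j':S_{j'}\subset S_j,\ O_{j'}\supset O_j\}.
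\end{align*}
We call $S_j$ the \emph{pattern} of item $j$, and the pair $(O_j,S_j)$ its \emph{type}.

The matrix $\Theta$ is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$. The pair $(\Theta,A)$ is generic if the same is true of these entries together with the $A_k(j)$, $j\in I_k$. Parameters drawn from any joint density are generic with probability one.

\vspace{1em}
\noindent\textbf{Model Assumptions}
\begin{enumerate}
\item\label{as-theta} $\Theta$ is generic, and $|O_j|\ge|S_j|$ for every $j$.
\item\label{as-rank} $A_{[\RR_j,S_j]}$ has rank $|S_j|$ for every $j$.
\item\label{as-zero} $a_j\in\R^{S_j}$ for every $j$.
\end{enumerate}

By assumption \ref{as-theta}, each $\Theta_{[O_j,S_j]}$ has linearly independent columns, although $\Theta$ itself need not. Assumption \ref{as-rank} holds for generic loadings whenever at least $|S_j|$ items have the type of item $j$, for every $j$. This is the situation when items are administered in sufficiently large blocks.

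\begin{definition}
An \emph{alternative} is a pair $(\wt\Theta,\wt A)\in\R^{N\times K}\times\R^{J\times K}$ such that $\wt A$ satisfies assumption \ref{as-zero} and $\wt\Theta\wt A^T$ agrees with $M$ on the observed entries. The factor $\Theta_k$ is \emph{identifiable} if $\wt\Theta_k$ and $\Theta_k$ are linearly dependent for every alternative. Identifiability of $A_k$ is defined in the same way.
\end{definition}

\begin{rmk}
\label{rmk-open}
Alternatives are not required to be generic or to satisfy any rank condition. The alternatives that we construct to disprove identifiability of a column are arbitrarily close to $(\Theta,A)$. Our conclusions about columns are therefore unchanged if open conditions satisfied by $(\Theta,A)$, such as the rank conditions and strict bounds of \cite{leeb}, are imposed on alternatives too.
\end{rmk}

\begin{definition}
For a non-empty set $P$ of items, let
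\begin{align*}
O(P)=\bigcup_{j\in P}O_j,\qquad S(P)=\bigcap_{j\in P}S_j,\qquad g(P)=|O(P)|-|S(P)|.
\end{align*}
The \emph{cost} of a partition $\PP$ of a set $I$ into non-empty parts is $g(\PP)=\sum_{P\in\PP}g(P)$. The least cost of a partition of $I$ is denoted $\rho(I)$, and a partition attaining it is \emph{optimal}.
\end{definition}

Since $k\in S(I_k)$, we always have $\rho(I_k)\le g(I_k)\le N-1$. Moreover, $g(I_k)=N-1$ means that $O(I_k)=[N]$ and $S(I_k)=\{k\}$. Lemma \ref{lem-coarse} below shows that one optimal partition of $I$ is coarser than all the others. Its parts will be called the \emph{components} of $I$. They allow us to extend Leeb's notion of masking.

\begin{definition}
The index $l$ \emph{partially masks} $k$ if some component of $I_l$ is contained in $I_k$.
\end{definition}

When the design is unknown, we compare models by their number of free parameters.

\begin{definition}
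A \emph{fit} is a triple $(\wt Q,\wt\Theta,\wt A)$ with any number $\wt K$ of columns, where $\wt Q$ is binary with non-empty column supports $\wt I_l$, the matrix $\wt A$ vanishes wherever $\wt Q$ does, and $\wt\Theta\wt A^T$ agrees with $M$ on the observed entries. Its number of free parameters is
\begin{align*}
p(\wt Q)=\sum_{l=1}^{\wt K}\bigl(|O(\wt I_l)|+|\wt I_l|-1\bigr).
\end{align*}
The model is \emph{identifiable without the design} if every fit with $p(\wt Q)\le p(Q)$ is obtained from $(Q,\Theta,A)$ by permuting and rescaling the factors.
\end{definition}

Thus $p$ counts the factor scores that enter some observed response and the permitted loadings, less one scale for each factor.

\section{Main results}
\label{sec-main}

The first two theorems extend Theorems 3.1 and 3.2 of \cite{leeb}. They do not require $A$ to be generic.

\begin{thm}
\label{thm-theta}
Under assumptions \ref{as-theta} -- \ref{as-zero}, the vectors $\wt\Theta_k$ occurring in alternatives span a space of dimension $N-\rho(I_k)$. In particular, $\Theta_k$ is identifiable if and only if
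\begin{align}
\label{eq-main}
\sum_{P\in\PP}\Bigl(\Bigl|\bigcup_{j\in P}O_j\Bigr|-\Bigl|\bigcap_{j\in P}S_j\Bigr|\Bigr)\ge N-1
\qquad\text{for every partition $\PP$ of $I_k$.}
\end{align}
\end{thm}

\begin{thm}
\label{thm-a}
Under assumptions \ref{as-theta} -- \ref{as-zero}, $A_k$ is identifiable if and only if $I_k$ has a single component and no $l\ne k$ partially masks $k$.
\end{thm}

The third theorem shows that one unit of slack in \eqref{eq-main} takes the place of knowing $Q$ and $K$.

\begin{thm}
\label{thm-free}
Let $(\Theta,A)$ be generic and satisfy assumption \ref{as-zero}. Suppose that for every $j$ we have $|O_j|>|S_j|$, and that more than $|S_j|$ items have the type of item $j$. Then the model is identifiable without the design if and only if, for every $k$, condition \eqref{eq-main} holds and is strict whenever $|\PP|\ge2$.
\end{thm}

The last theorem omits assumption \ref{as-rank}, so that every item may have a different type.

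\begin{thm}
\label{thm-general}
Let $(\Theta,A)$ be generic and satisfy assumptions \ref{as-theta} and \ref{as-zero}. If $\Theta_k$ is identifiable, then $\rho(I_k)=N-1$. Conversely, $\Theta_k$ is identifiable if there are pairwise disjoint non-empty sets $H_0\subset I_k$ and $H_l\subset I_l$, $1\le l\le K$, with $\rho(H_l)=N-1$ for $0\le l\le K$.
\end{thm}

\begin{rmk}
The conditions of Theorems \ref{thm-theta} -- \ref{thm-free} can be checked in deterministic polynomial time. The function $g$ is submodular (see Lemma \ref{lem-coarse}), and for submodular $f$ the minimum of $\sum_{P\in\PP}f(P)$ over partitions is computable in polynomial time \cite{ft}; see also \cite{rw}. This gives $\rho$. Two items lie in the same component if and only if requiring them to share a part leaves the minimum unchanged. Finally, let $\epsilon=1/(J+1)$. Given \eqref{eq-main}, the strict condition holds if and only if the minimum for $f=g-\epsilon$ is $N-1-\epsilon$.
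\end{rmk}

\subsection{Technical lemmas}

For a non-empty set $I$ of items, let $Y(I)$ be the space of pairs $(x,c)$, with $x\in\R^N$ and $c=(c_j)_{j\in I}$, such that
\begin{align*}
c_j\in\R^{S_j}\quad\text{and}\quad x(O_j)=(\Theta c_j)(O_j)\qquad\text{for all } j\in I.
\end{align*}
The first lemma computes its dimension. When every $O_j=[N]$, it amounts to the formula for generic intersections of Tian \cite{tian} and of Brakensiek, Gopi and Makam \cite{bgm}. When every $S_j=[K]$, it is a form of Whiteley's theorem on scene analysis \cite{whiteley}; see also \cite{pnb}. The general case belongs with Lov\'asz's theorem on generic sections of a family of subspaces \cite{lovasz,rw}, from which it can also be derived. We give a direct proof.

\begin{lem}
\label{lem-dim}
Let $\Theta$ be generic, and let the sets $O_j\subset[N]$ and $S_j\subset[K]$, $j\in I$, be arbitrary and possibly empty. Then $\dim Y(I)=N-\rho(I)$. Moreover, if $(x,c)\in Y(I)$, then $c_j$ is constant on each part of every optimal partition.
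\end{lem}

\begin{proof}
Given a partition $\PP$, consider the elements of $Y(I)$ for which $c_j$ is constant on each part. The value on a part $P$ lies in $\R^{S(P)}$, so these elements are the solutions of $\sum_P|O(P)|$ homogeneous linear equations in $N+\sum_P|S(P)|$ unknowns. They form a subspace of dimension at least $N-g(\PP)$. Both assertions therefore follow once we find one partition with $\dim Y(I)=N-g(\PP)$. We do so by induction on $|I|$.

The space $Y(I)$ is the kernel of the linear map
\begin{align*}
T_\Theta:\R^N\oplus\bigoplus_{j\in I}\R^{S_j}\to\bigoplus_{j\in I}\R^{|O_j|},\qquad
T_\Theta(x,c)=\bigl((x-\Theta c_j)(O_j)\bigr)_{j\in I}.
\end{align*}
If $T_\Theta$ is onto, as it is when $|I|=1$, the partition into singletons works. Otherwise some non-zero $w=(w_j)_{j\in I}$ is orthogonal to its range. Regarding $w_j$ as a vector in $\R^N$ supported on $O_j$, orthogonality means that
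\begin{align}
\label{eq-w}
\sum_{j\in I}w_j=0,\qquad w_j^T\Theta v=0\quad\text{for all } j\in I,\ v\in\R^{S_j}.
\end{align}
Choose $w$ so that $C=\{j:w_j\ne0\}$ is as small as possible. Then $|C|\ge2$, and
\begin{align}
\label{eq-circuit}
\sum_{j\in C}\lambda_jw_j=0\quad\Longrightarrow\quad\lambda_j\text{ is constant on } C.
\end{align}
Indeed, for $j_0\in C$ the vectors $(\lambda_j-\lambda_{j_0})w_j$ satisfy \eqref{eq-w} and have fewer non-zero members, so they all vanish.

Fix $y=(x,c)\in Y(I)$ and $E\in\R^{N\times K}$, and let $r$ be the rank of $T_\Theta$. Choose vectors $u_1,\dots,u_r$ and $z_1,\dots,z_r$ with $\langle z_a,T_\Theta u_b\rangle=\delta_{ab}$, and put $u_{r+1}=y$ and $z_{r+1}=w$. The matrix $(\langle z_a,T_{\Theta+tE}u_b\rangle)_{a,b\le r+1}$ equals $\mathrm{diag}(1,\dots,1,0)$ at $t=0$, so its determinant is
\begin{align*}
-t\sum_{j\in C}w_j^TEc_j+O(t^2).
\end{align*}
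The minors of $T_\Theta$ are integer polynomials in $\Theta$, so the rank is largest at a generic $\Theta$. Hence $T_{\Theta+tE}$ has rank at most $r$, and the determinant vanishes for all $t$. As $E$ is arbitrary, $\sum_{j\in C}c_j(k)w_j=0$ for every $k$. By \eqref{eq-circuit}, $c_j$ is constant on $C$.

This holds for every element of $Y(I)$. We may thus replace the indices in $C$ by a single index of type $(O(C),S(C))$ without changing the dimension. By induction, that dimension is $N$ minus the cost of a partition of the smaller index set. The corresponding partition of $I$ has the same cost.
\end{proof}

Let $V_j=\col\Theta_{[O_j,S_j]}$, and let $X(I)$ be the set of $x\in\R^N$ with $x(O_j)\in V_j$ for all $j\in I$. Under assumption \ref{as-theta}, the map $(x,c)\mapsto x$ is an isomorphism from $Y(I)$ onto $X(I)$. Therefore
\begin{align}
\label{eq-dimX}
\dim X(I)=N-\rho(I),\qquad\text{and}\qquad\Theta_k\in X(I)\ \text{ whenever } I\subset I_k.
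\end{align}

The next lemma is a standard consequence of submodularity; compare \cite[Lemma 3.1]{rw}.

\begin{lem}
\label{lem-coarse}
Let $\PP$ be an optimal partition of $I$ with the fewest parts. Then every optimal partition of $I$ refines $\PP$.
\end{lem}

\begin{proof}
Since $g(P)+K=|\bigcup_{j\in P}O_j|+|\bigcup_{j\in P}([K]\setminus S_j)|$, the function $g$ is submodular: $g(P\cup P')+g(P\cap P')\le g(P)+g(P')$, where $g(\emptyset)=-K$. Let $C$ be a part of an optimal partition, and let $P_1,\dots,P_m$ be the parts of $\PP$ that meet it. Adjoining these to $C$ one at a time and summing the resulting inequalities gives
\begin{align*}
g(P_1\cup\dots\cup P_m)+\sum_{a=1}^mg(C\cap P_a)\le g(C)+\sum_{a=1}^mg(P_a).
\end{align*}
Splitting $C$ cannot lower the cost of an optimal partition, so $g(C)\le\sum_ag(C\cap P_a)$. Hence merging $P_1,\dots,P_m$ does not raise the cost of $\PP$, which forces $m=1$.
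\end{proof}

The last two lemmas are item-by-item versions of the perturbation and column space arguments of \cite{clz,leeb}.

\begin{lem}
\label{lem-perturb}
Suppose assumption \ref{as-zero} holds, let $(x,c)\in Y(I_l)$, and let $|t|$ be small. Set $\wt\Theta_l=\Theta_l+tx$ and
\begin{align}
\label{eq-perturb}
\wt a_j=a_j-\frac{tA_l(j)}{1+tc_j(l)}\,c_j\qquad(j\in I_l),
\end{align}
leaving the other columns of $\Theta$ and rows of $A$ unchanged. Then $(\wt\Theta,\wt A)$ is an alternative.
\end{lem}

\begin{proof}
Items outside $I_l$ are unaffected. For $j\in I_l$ we have $\wt a_j\in\R^{S_j}$ and $\wt a_j(l)=A_l(j)/(1+tc_j(l))$. On the rows $O_j$, therefore, $\wt\Theta\wt a_j=\Theta(\wt a_j+t\,\wt a_j(l)c_j)=\Theta a_j$.
\end{proof}

\begin{lem}
\label{lem-local}
Suppose assumptions \ref{as-theta} -- \ref{as-zero} hold, and let $(\wt\Theta,\wt A)$ be an alternative. For every $j$ there is an invertible matrix $G_j$, indexed by $S_j\times S_j$, such that
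\begin{align*}
\wt\Theta_{[O_j,S_j]}=\Theta_{[O_j,S_j]}G_j,\qquad a_j(S_j)=G_j\,\wt a_j(S_j).
\end{align*}
In particular, $(\wt\Theta_l,c)\in Y(I_l)$, where $c_j$ is column $l$ of $G_j$ extended by zeros.
\end{lem}

\begin{proof}
The submatrix $M_{[O_j,\RR_j]}$ is fully observed, and
\begin{align*}
M_{[O_j,\RR_j]}=\Theta_{[O_j,S_j]}(A_{[\RR_j,S_j]})^T=\wt\Theta_{[O_j,S_j]}(\wt A_{[\RR_j,S_j]})^T.
\end{align*}
By assumptions \ref{as-theta} and \ref{as-rank}, its column space is $V_j$, of dimension $|S_j|$. The $|S_j|$ columns of $\wt\Theta_{[O_j,S_j]}$ must then be a basis of $V_j$, which gives $G_j$. Comparing the two expressions for column $j$ gives the second identity.
\end{proof}

\subsection{Proof of Theorem \ref{thm-theta}}

By Lemma \ref{lem-local}, every alternative has $\wt\Theta_k\in X(I_k)$. By Lemma \ref{lem-perturb}, for every $x\in X(I_k)$ the vector $\Theta_k+tx$ occurs in an alternative for all small $t$. The vectors $\wt\Theta_k$ therefore span $X(I_k)$, whose dimension is $N-\rho(I_k)$ by \eqref{eq-dimX}. Since $\Theta_k\ne0$, the factor is identifiable if and only if this dimension is at most one, which is condition \eqref{eq-main}. \qed

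\subsection{Proof of Theorem \ref{thm-a}}

We first show that $A_k$ is identifiable if and only if the following statements both hold.
\begin{enumerate}
\item[(i)] For every $(x,c)\in Y(I_k)$, the number $c_j(k)$ does not depend on $j\in I_k$.
\item[(ii)] For every $l\ne k$, every $(x,c)\in Y(I_l)$ and every $j\in I_l$, we have $c_j(k)=0$.
\end{enumerate}
Suppose they hold, and take an alternative. For $j\in I_k$, row $k$ of the matrix $G_j$ in Lemma \ref{lem-local} vanishes off the diagonal by (ii), and its diagonal entry $\lambda$ does not depend on $j$ by (i). Hence $A_k=\lambda\wt A_k$.

For the converse, take any $l$, any $(x,c)\in Y(I_l)$ and any $j\in I_l$, and form the alternative of Lemma \ref{lem-perturb} with $t\ne0$. If $j'\in\RR_j\cap I_l$, then $c_{j'}\in\R^{S_j}$ and $\Theta c_{j'}$ agrees with $x$ on $O_j$, so $c_{j'}=c_j$ by assumption \ref{as-theta}. If $j'\notin I_l$, then $A_l(j')=0$. Thus \eqref{eq-perturb} gives
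\begin{align}
\label{eq-block}
\wt A_k(\RR_j)=A_k(\RR_j)-\frac{tc_j(k)}{1+tc_j(l)}A_l(\RR_j).
\end{align}
If (ii) fails, choose $l\ne k$, $(x,c)$ and $j$ with $c_j(k)\ne0$. Then $k,l\in S_j$, so $A_k(\RR_j)$ and $A_l(\RR_j)$ are independent by assumption \ref{as-rank}. By \eqref{eq-block}, $\wt A_k$ and $A_k$ are independent. If (i) fails, take $l=k$ and an element $(x,c)$ violating it. Then \eqref{eq-block} reads $\wt A_k(\RR_j)=A_k(\RR_j)/(1+tc_j(k))$. Here $A_k(\RR_j)\ne0$ for every $j\in I_k$, and the multiplier varies with $j$. Again $\wt A_k$ and $A_k$ are independent.

Next we show that (i) holds if and only if $I_k$ has a single component. A single component gives (i) by Lemma \ref{lem-dim}. Conversely, under (i) the subspace of $Y(I_k)$ on which all $c_j(k)$ vanish has codimension at most one. This subspace is the space $Y$ obtained by deleting $k$ from every $S_j$, $j\in I_k$, and the deletion raises the cost of each partition $\PP$ by $|\PP|$. By Lemma \ref{lem-dim}, some $\PP$ has $g(\PP)+|\PP|\le\rho(I_k)+1$. This partition is optimal and has one part.

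Finally, fix $l\ne k$. If $l$ does not partially mask $k$, then each component of $I_l$ contains an item $j$ with $k\notin S_j$. Since $c_j$ is constant on components, (ii) holds for $l$. Suppose instead that a component $C$ of $I_l$ lies in $I_k$. Choose $j\in C$ and delete $k$ from $S_j$ alone. No partition of $I_l$ becomes cheaper. Every optimal partition becomes more expensive, because its part containing $j$ lies in $C$ by Lemma \ref{lem-coarse}. By Lemma \ref{lem-dim}, the equation $c_j(k)=0$ therefore defines a proper subspace of $Y(I_l)$, and (ii) fails. \qed

\subsection{Proof of Theorem \ref{thm-free}}

The hypotheses imply assumptions \ref{as-theta} -- \ref{as-zero}, and also $N\ge2$. We begin with necessity. If \eqref{eq-main} fails for some $k$, take $x\in X(I_k)$ independent of $\Theta_k$. The vectors $\Theta_k+tx$ span different lines for different $t$. Lemma \ref{lem-perturb} thus gives a fit with design $Q$ in which one factor is proportional to no column of $\Theta$.

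Suppose now that \eqref{eq-main} holds for all factors, but that some $I_k$ has a partition $\PP$ with $|\PP|\ge2$ and $g(\PP)=N-1$. Choose an item $j_P$ in each part $P$, and replace $\Theta_k$ by the $|\PP|$ new factors
\begin{align*}
Z_P=\sum_{l\in S(P)}\frac{A_l(j_P)}{A_k(j_P)}\,\Theta_l,\qquad P\in\PP.
\end{align*}
For $j\in P$, the vector $\Theta a_j-A_k(j)Z_P$ is a combination of the $\Theta_l$ with $l\in S_j\setminus\{k\}$. For $j=j_P$ it involves only $l\in S_j\setminus S(P)$. We therefore obtain a fit in which $Z_P$ has support $P$ in the design, and $j_P$ is removed from $I_l$ for each $l\in S(P)\setminus\{k\}$. No such $I_l$ becomes empty, since $S(I_l)=\{l\}$ implies $I_l\not\subset I_k$. Using $O(I_k)=[N]$, we get
\begin{align*}
p(\wt Q)-p(Q)\le\sum_{P\in\PP}\bigl(|O(P)|-1\bigr)-(N-1)-\sum_{P\in\PP}\bigl(|S(P)|-1\bigr)=0.
\end{align*}
This fit has more than $K$ factors, so the model is not identifiable without the design.

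For sufficiency, assume the strict condition and take a fit with $p(\wt Q)\le p(Q)$. We proceed in three steps. The first is a dimension count of the kind used for unlabeled rigidity in \cite{gtt}.

\medskip\noindent\emph{Step 1: the fit may be taken to be generic.}
Let $F$ be the field generated over $\mathbb{Q}$ by the observed entries. Each $V_j$ is spanned by observed vectors, so the line $X(I_k)=\spn\{\Theta_k\}$ is defined by linear equations over $F$. Hence $\Theta_k/\Theta_k(1)\in F^N$. Solving for the loadings, which are unique by assumption \ref{as-theta}, gives $\Theta_k(1)A_k\in F^J$. The $K$ numbers $\Theta_k(1)$ thus generate, together with $F$, all $p(Q)+K$ generic parameters. So $F$ has transcendence degree at least $p(Q)$.

Call an entry $\wt\Theta_l(i)$ \emph{active} if $i\in O(\wt I_l)$. Only active entries affect the observed responses, and each column has at least two. In each column choose an active entry, non-zero if possible, and rescale the factor so that this entry is $1$ or $0$. The other active entries and the permitted entries of $\wt A$ are $p(\wt Q)\le p(Q)$ numbers that generate a field containing $F$. They are therefore algebraically independent. In particular they are non-zero, so each chosen entry is $1$.

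Now take further real numbers, algebraically independent over this field, and use them to replace the inactive entries and to rescale the factors. The result is a fit that is generic for the design $\wt Q$. It suffices to prove the conclusion for this fit: once $\wt Q$ is known to be a column permutation of $Q$, there are no inactive entries, and we have only rescaled.

\medskip\noindent\emph{Step 2: each type uses the correct number of factors.}
Let $\wt S_j$ be the pattern of item $j$ in $\wt Q$, and let $\wh S_j$ be the union of the $\wt S_{j'}$ over all items $j'$ having the original type of $j$. Put $s=|S_j|$. As $(\Theta,A)$ is generic, any $s$ of the observed columns of this type are independent, and any $s+1$ are dependent. Hence for $m\le s$, any $m$ of the sets $\wt S_{j'}$ have a union of size at least $m$.

Suppose that $s+1$ of these sets had a union of size at least $s+1$. By Hall's marriage theorem, the corresponding items $j_0,\dots,j_s$ would have distinct representatives $l_a\in\wt S_{j_a}$. Choose distinct $i_0,\dots,i_s\in O_j$. The minor of $\wt\Theta\wt A^T$ on these rows and columns is a non-zero polynomial in the parameters, since it equals $1$ when $\wt\Theta_{l_a}(i_a)=\wt A_{l_a}(j_a)=1$ for all $a$ and the other parameters vanish. By Step 1 its value is non-zero, contradicting the dependence of the columns.

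Thus $s$ of the sets have a union of size exactly $s$, and no further set enlarges it. It follows that
\begin{align}
\label{eq-hat}
|\wh S_j|=|S_j|,\qquad V_j=\col\wt\Theta_{[O_j,\wh S_j]}.
\end{align}

\medskip\noindent\emph{Step 3: the fit contains every true factor.}
Define $\wh g$ and $\wh\rho$ using $\wh S_j$ in place of $S_j$. By \eqref{eq-hat}, formula \eqref{eq-dimX} applies to both $\Theta$ and $\wt\Theta$ with the same spaces $X(I)$. Hence $\wh\rho(I)=\rho(I)$ for every $I$. Let $\PP$ be a partition of $I_k$ that is optimal for $\wh g$. Then
\begin{align*}
\sum_{P\in\PP}\rho(P)=\sum_{P\in\PP}\wh\rho(P)\le\wh g(\PP)=\wh\rho(I_k)=N-1.
\end{align*}
Splitting each part optimally for $g$ gives a partition of $I_k$ with at least $|\PP|$ parts and cost at most $N-1$. By strictness, $|\PP|=1$. Thus $\wh g(I_k)=N-1$. Since $O(I_k)=[N]$, some index $\pi(k)$ lies in $\wh S_j$ for every $j\in I_k$. By \eqref{eq-hat}, the non-zero vector $\wt\Theta_{\pi(k)}$ belongs to $X(I_k)=\spn\{\Theta_k\}$.

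No two columns of $\Theta$ are proportional, so $\pi$ is injective. We have $\pi(S_j)\subset\wh S_j$, with equality by \eqref{eq-hat}. As $\wt Q$ has no zero column, $\pi$ is onto. After permuting and rescaling, we have $\wt\Theta=\Theta$ and $\wt a_j\in\R^{S_j}$, so $\wt A=A$ by assumption \ref{as-theta}. All permitted loadings are non-zero in both models, so $\wt Q=Q$. \qed

\subsection{Proof of Theorem \ref{thm-general}}

Necessity follows from \eqref{eq-dimX} and Lemma \ref{lem-perturb}, neither of which uses assumption \ref{as-rank}. For sufficiency we adapt a scheme from matrix completion \cite{pbn}, in which some groups of columns give finiteness and one more group gives uniqueness.

Rescale the factors so that the first row of $\Theta$ consists of ones. The remaining parameters are algebraically independent, and the spaces $V_j$ and $X(I)$ are unchanged. Let $H=H_1\cup\dots\cup H_K$. The observed responses to the items in $H$ are polynomials in $d=K(N-1)+\sum_{j\in H}|S_j|$ parameters. Consider the differential of this polynomial map at the point with factor matrix $\Theta$ at which, for $j\in H_l$, the loading vector of item $j$ is the $l$th standard basis vector. An element of its kernel consists of a matrix $Z$ with zero first row and vectors $b_j\in\R^{S_j}$ such that
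\begin{align*}
Z_l(O_j)+(\Theta b_j)(O_j)=0\qquad(j\in H_l,\ 1\le l\le K).
\end{align*}
By \eqref{eq-dimX}, $Z_l\in X(H_l)=\spn\{\Theta_l\}$. Since $Z_l(1)=0$ we get $Z=0$, and then every $b_j=0$. The differential thus has rank $d$. By the Jacobian criterion, $d$ of the polynomials are algebraically independent, and so are their values at the true parameters. The field $F$ generated by the observed responses to $H$ therefore has transcendence degree $d$.

Take an alternative, rescaled so that each $\wt\Theta_l(1)$ is $0$ or $1$. Its corresponding $d$ parameters generate a field containing $F$, so they are algebraic over $F$. Hence $\wt\Theta$ has entries in the field $L$ of real numbers algebraic over the entries of $\Theta$ and of the $a_j$, $j\in H$.

Fix $j\in H_0$. The numbers $A_l(j)$, $l\in S_j$, are algebraically independent over $L$. Let $v$ be a vector over $L$ orthogonal to the columns of $\wt\Theta_{[O_j,S_j]}$. Then $v$ is orthogonal to the observed column $j$, that is,
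\begin{align*}
\sum_{l\in S_j}A_l(j)\,v^T\Theta_l(O_j)=0.
\end{align*}
The coefficients $v^T\Theta_l(O_j)$ lie in $L$, so they all vanish. Such vectors $v$ span the orthogonal complement of $\col\wt\Theta_{[O_j,S_j]}$, so this column space contains $V_j$. Having dimension at most $|S_j|$, it equals $V_j$. As $j\in H_0$ was arbitrary, $\wt\Theta_k\in X(H_0)=\spn\{\Theta_k\}$. \qed

\section{Discussion}
\label{sec-discussion}

We now recover the theorems of \cite{leeb}, give examples beyond their scope, and comment on the assumptions that remain.

\subsection{Complete data with independent factors}

Suppose the data are complete and $N\ge K$. Every partition $\PP$ of a set $I$ satisfies
\begin{align*}
g(\PP)\ge N-K+\sum_{P\in\PP}\bigl|[K]\setminus S(P)\bigr|\ge N-K+\bigl|[K]\setminus S(I)\bigr|=g(I).
\end{align*}
So each $I_k$ has one component. Condition \eqref{eq-main} becomes $S(I_k)=\{k\}$, and $l$ partially masks $k$ exactly when $I_l\subset I_k$. These are the conditions of \cite{leeb}. Genericity is no restriction here. Any $\Theta$ of rank $K$ can be carried to a generic matrix by an invertible transformation of $\R^N$, and with complete data this transformation carries alternatives to alternatives.

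Leeb assumes that, for each pattern $S$ that occurs, the items with pattern exactly $S$ have loadings of rank $|S|$. Assumption \ref{as-rank} also counts items with smaller patterns, and is strictly weaker: it allows a single item of each of the patterns $\{1\}$ and $\{1,2\}$. In view of Remark \ref{rmk-open}, Theorems \ref{thm-theta} and \ref{thm-a} contain the theorems of \cite{leeb} for finite matrices, apart from trivial zero rows and columns of $Q$. We have not treated the orthogonality constraints of \cite{cuixu}.

\subsection{The number of individuals}

Keep the data complete, but require only $N\ge s$, where $s=\max_j|S_j|$. By Theorem \ref{thm-theta}, $\Theta_k$ is identifiable if and only if $S(I_k)=\{k\}$ and
\begin{align}
\label{eq-threshold}
N\ge\frac{\sum_{P\in\PP}|S(P)|-1}{|\PP|-1}\qquad\text{for every partition $\PP$ of $I_k$ with $|\PP|\ge2$.}
\end{align}
The right side is at most $2s-1$, whatever the value of $K$. If all factors are identifiable with $N$ individuals, the inequalities are strict with $N+1$. Given generic loadings and $|S|+1$ items of each pattern $S$, one extra individual therefore makes knowledge of $Q$ and $K$ unnecessary.

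For example, let the factors be the $K=q^2+q+1$ points of a projective plane of order $q$, and let each line be the pattern of $q+2$ items with generic loadings. A part of $I_k$ containing two different patterns costs $N-1$. A partition with no such part costs at least $(q+1)(N-q-1)$, with equality for the partition by pattern. The least sufficient $N$ is thus exactly $q+2$ when the design is known, and exactly $q+3$ when it is not.

By comparison, \cite{leeb} requires $N\ge q^2+q+1$. The uniqueness theorem of Garfinkle and Hillar \cite[Theorem 1]{gh} for unknown supports requires the factors in any two patterns to be jointly independent, so $N\ge2q+1$, and it uses more than $q\binom{K}{q+1}$ items per pattern. Their theorem also covers non-generic parameters and gives stability under noise, which ours does not.

\subsection{Missing responses}

Let a general factor $\Theta_1$ be measured by several booklets. Each booklet has two items with independent loadings on $\Theta_1$ and on one factor specific to the booklet. When minimizing the cost we may keep the two items together, since moving an item into a part that already contains its type never raises the cost.

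For two booklets with respondents $O$ and $O'$, we have $\rho(I_1)=\min\{|O\cup O'|-1,\ |O|+|O'|-4\}$. So $\Theta_1$ is identifiable exactly when $O\cup O'=[N]$ and the booklets share at least three respondents.

Now take five booklets and $N=10$ individuals, one for each pair of booklets. Any two booklets share only one respondent. However, a partition of the booklets into $m\ge2$ parts separates at least $2m$ pairs, since at least four pairs leave each part. Its cost is at least $10+2m-2m=10$, while $g(I_1)=9$. Hence $\Theta_1$ is identifiable, although no two booklets can be linked on their own.

\subsection{Assumptions \ref{as-theta} and \ref{as-rank}}

Theorem \ref{thm-theta} extends to factors that satisfy fixed linear relations, such as centered Gaussian scores with a singular covariance matrix. Let $\Theta=UD$, where $D\in\R^{r\times K}$ is any matrix for which each $W_j=\col D_{[[r],S_j]}$ has dimension $|S_j|$, and keep the other assumptions. Then for almost every $U\in\R^{N\times r}$ the theorem holds with $|S(P)|$ replaced by $\dim\bigcap_{j\in P}W_j$. To see this, repeat the proof of Lemma \ref{lem-dim} with $U$, $W_j$ and $Dc_j$ in place of $\Theta$, $\R^{S_j}$ and $c_j$. That proof needs only that finitely many maps $T_U$ have their largest possible rank. The rest of the proof of Theorem \ref{thm-theta} needs only that each $\Theta_{[O_j,S_j]}$ has independent columns. Both properties hold for almost every $U$.

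We have not found an exact criterion in the absence of assumption \ref{as-rank}. Such a criterion would have to cover the design consisting of a $K$-by-$K$ identity matrix above a matrix of ones. This design parametrizes almost all matrices of rank $K$, so the question would include unique low-rank matrix completion from an arbitrary set of entries.

\end{document}
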